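# When Can Correct Data Have Negative Distributionally Robust Value?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust data valuation (Lin et al., 2024) scores a data point by how much it lowers the worst-case error over a χ²-ball of validation distributions, and uses *model deviation* as a proxy for this improvement. The proxy is a norm, so it can have the right sign only if data does not hurt. We determine when this holds for correctly labeled data, and how badly it can fail. For interpolation with a normalized kernel, no correct label hurts at any radius if and only if the features, up to sign, split into orthogonal blocks, each a uniform sphere or a *root system* with reflection-invariant weights. For general kernels we give an exact criterion, and show that in finite dimension it governs all learners that respond to their data. We then consider the robust Shapley values of n correctly labeled i.i.d. points at radius ε. Their worst-case expected absolute sum is Θ(min{n^{1/4}, (1+ε)^{1/6}}), whereas it is at most 2 for every fixed validation distribution.

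## 1. Introduction

Data values are used to pay contributors and to decide which points to discard. Both uses depend on the sign: a negative value means a charge to the contributor, and it is commonly read as evidence of a wrong label (Ghorbani & Zou, 2019).

Lin et al. (2024) consider a seller who does not know the buyer's validation distribution. Their utility is based on the distributionally robust generalization error (DRGE), the worst error over a χ²-ball of unknown radius. They bound its marginal improvement from above in terms of model deviation, the distance between the models trained with and without a point. They then use this distance as the value, which is therefore never negative.

Without robustness this is easy to justify. Any finite-dimensional feature map can be whitened. With noiseless labels, the improvement in mean squared error is then exactly the squared model deviation. The DRGE is not a quadratic form, so this argument does not extend to it. We therefore ask: *For which data does a correct label never have negative robust value, and how much negative value can correct labels receive otherwise?*

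The first part has an answer in terms of reflection groups. The second has an answer with two sharp exponents. Our contributions are:

- Characterizing the absence of harm by a *balance* condition on the features. For normalized kernels, this leaves only spheres and the root systems of types A, B, D, E, F, H and I.
- Showing that other learners face the same obstruction, and locating the radius beyond which it applies.
- Bounding the robust Shapley value of a group by its model deviations, with a factor of the fourth root of the group size in place of the square root.
- Determining the worst-case total negative Shapley value up to constants, jointly in the sample size and the radius.

## 2. Setting and Preliminaries

**Kernel interpolation.** Let $P$ be a distribution with full support on a separable metric space $\mathcal X$, which may be finite. Let $K$ be a continuous kernel with $0<K(x,x)\le1$, reproducing kernel Hilbert space $\mathcal H$, norm $\|\cdot\|$, and features $\Phi(x)=K(x,\cdot)$. We call $K$ *normalized* if $K(x,x)=1$ for all $x$.

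Labels are correct: $y_i=f^*(x_i)$ with $f^*\in\mathcal H$. Unless stated otherwise, the model trained on an index set $S$ is the minimum-norm interpolant $f_S=\Pi_Sf^*$, where $\Pi_S$ projects orthogonally onto $\operatorname{span}\{\Phi(x_j):j\in S\}$. This is the model that Lin et al. use for wide neural networks. Its error is $e_S=f^*-f_S$.

**Robust data values.** For a bounded function $e$, put
$$\rho_\varepsilon(e)=\sup\{\mathbb E_P[De^2]:\ D\ge0,\ \mathbb E_PD=1,\ \mathbb E_PD^2\le1+\varepsilon\}.$$
The feasible $D$ are the densities of the distributions $Q$ with $\chi^2(Q,P)\le\varepsilon$. Thus $\rho_\varepsilon(e_S)$ is the DRGE of $f_S$ under squared loss. The marginal improvement and the model deviation are
$$\Delta_{i,S}=\rho_\varepsilon(e_S)-\rho_\varepsilon(e_{S\cup\{i\}}),\qquad M_{i,S}=\|f_{S\cup\{i\}}-f_S\|.$$
By Pythagoras, $M_{i,S}^2=\|f_{S\cup\{i\}}\|^2-\|f_S\|^2$. With the Shapley weights $w(S)=|S|!\,(n-|S|-1)!/n!$, define
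$$\varphi_i=\sum_{S\not\ni i}w(S)\Delta_{i,S},\qquad \psi_i=\sum_{S\not\ni i}w(S)M_{i,S}^2 .$$

**Root systems.** A *root system* is a finite set of unit vectors that is preserved by the reflection $v\mapsto v-2\langle\alpha,v\rangle\alpha$ for each member $\alpha$. It is *irreducible* if it does not split into two nonempty orthogonal parts. The irreducible root systems are $A_d$, $B_d$, $D_d$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$, $H_4$ and $I_2(m)$ (Humphreys, 1990).

**∨-systems.** Consider finitely many pairwise non-parallel vectors $b$ such that $\sum b\otimes b$ is a positive multiple of the identity. They form a *∨-system* if $\sum_{b\in\Lambda}\langle\alpha,b\rangle b$ is parallel to $\alpha$ for every member $\alpha$ and every plane $\Lambda\ni\alpha$. Veselov (1999) introduced this generalization of root systems to construct solutions of the WDVV equations.

## 3. Sign of the Marginal Improvement of DRGE

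Sec. 3.1 gives a criterion for nonnegative marginal improvements. Sec. 3.2 describes the distributions that satisfy it. Sec. 3.3 treats other learners and bounded radii.

### 3.1. Harmless Data and Balanced Features

**Definition 3.1.** A learner is *harmless at radius $\varepsilon$* if $\Delta_{i,S}\ge0$ for every $f^*\in\mathcal H$, every finite dataset labeled by $f^*$, and all $S$ and $i\notin S$.

Let $X=\sigma\Phi(x)$, where $x\sim P$ and $\sigma$ is an independent uniform sign. Write $\Pi_\alpha^\perp$ for the orthogonal projection onto $\alpha^\perp$.

**Definition 3.2.** The pair $(K,P)$ is *balanced* if $\mathbb E[\langle\alpha,X\rangle\mid\Pi^\perp_\alpha X]=0$ for every feature $\alpha\in\Phi(\mathcal X)$.

In words, on each line parallel to a feature $\alpha$, the center of mass of $X$ lies in $\alpha^\perp$.

**Theorem 3.3** (Criterion for harmlessness)**.** The following are equivalent.

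(a) The interpolant is harmless at every radius.

(b) $\Delta_{i,\emptyset}\ge0$ for every $f^*$, every $x_i$ and every radius.

(c) $(K,P)$ is balanced.

Appendix A.1 contains the proof. If the first point purchased can never hurt, then no later point can. In that case the leave-one-out, Shapley and Banzhaf values are all nonnegative on every dataset.

### 3.2. Structure of Balanced Features

**Theorem 3.4** (Spheres and root systems)**.** If $(K,P)$ is balanced, then $\mathcal H$ is an orthogonal sum of at most countably many finite-dimensional subspaces, and every feature lies in one of them. For each such subspace $V$, conditionally on $X\in V$, one of the following holds.

(i) The law of $X$ is rotation invariant in $V$.

(ii) $X$ lies on finitely many lines $L$, and vectors $b_L\in L$ with $\|b_L\|^2=\mathbb E[\|X\|^2\mathbf 1\{X\in L\}]$ form a ∨-system in $V$.

If $K$ is normalized, then $(K,P)$ is balanced **if and only if** it has such a decomposition in which each conditional law is either uniform on the unit sphere of $V$, or supported on an irreducible root system with weights invariant under its reflections.

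Appendix A.2 contains the proof. Neither symmetry nor finite dimension is assumed. Both are forced by the sign of the data values.

### 3.3. Other Learners and Bounded Radii

One may suspect that interpolation causes this rigidity. Consider any deterministic learner that maps labeled datasets to $\mathcal H$, possibly using knowledge of $P$. Call it *responsive* if, for every $x$, some label $y$ makes its output on $\{(x,y)\}$ differ from its output on the empty set. When $\dim\mathcal H<\infty$, let $K_P$ be the whitened kernel, that is, the reproducing kernel of $\mathcal H$ under the $L^2(P)$ inner product, rescaled to be at most 1.

**Theorem 3.5** (Other learners)**.**

(a) Let $\dim\mathcal H<\infty$. A responsive learner that is harmless at every radius exists if and only if $(K_P,P)$ is balanced.

(b) Kernel ridge regression with parameter $\lambda>0$ is harmless at every radius if and only if any two features are parallel or orthogonal.

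Appendix A.3 contains the proof. Interpolation with $K_P$ is always harmless at radius 0, so the obstruction in (a) comes entirely from robustness. For finite $\mathcal X$ we can say how much robustness is needed.

**Theorem 3.6** (Critical radius)**.** Let $\mathcal X$ be finite, $d=\dim\mathcal H\ge3$, and $\kappa=\max_{g\in\mathcal H\setminus\{0\}}\mathbb E_Pg^4/(\mathbb E_Pg^2)^2$.

(a) If the interpolant is harmless at all radii in $[0,\varepsilon_0]$ for some $\varepsilon_0>\kappa-1$, then $(K,P)$ is balanced.

(b) Suppose that $X$ has the same moments up to order four as the uniform distribution on the unit sphere. Then $\kappa-1=2(d-1)/(d+2)$, and for every $\varepsilon\le\kappa-1$,
$$\Delta_{i,S}=\frac{1+\sqrt{\varepsilon(\kappa-1)}}{d}\,M_{i,S}^2 .$$

Appendix A.4 contains the proof. In (b), model deviation determines the robust marginal improvement exactly. Some distributions covered by (b) are not balanced (Sec. 5), so the threshold in (a) is sharp.

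## 4. How Much Negative Value Correct Data Can Receive

We now allow arbitrary $(K,P)$ and assume $\|f^*\|\le1$. Every DRGE then lies in $[0,1]$, so $|\sum_i\varphi_i|\le1$. Also $\sum_i\psi_i\le1$. The net payment is bounded, but it could conceal large payments and charges that cancel. This does not happen for a known buyer.

**Proposition 4.1** (Fixed validation distribution)**.** For every dataset and every distribution $Q$, the Shapley values $\varphi_i^Q$ of the utility $-\mathbb E_Qe_S^2$ satisfy $\sum_i|\varphi_i^Q|\le2$.

For robust values, the bound of Lin et al. (2024, Theorem 3.3) is linear in $M_{i,S}$. Summing it over a group $G$ gives order $|G|^{1/2}(\sum_{i\in G}\psi_i)^{1/2}$, even if its additive term is dropped. Treating the group as a whole halves the exponent.

**Theorem 4.2** (Group values and model deviation)**.** For every dataset, every radius and every group $G$,
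$$\Big|\sum_{i\in G}\varphi_i\Big|\le3\,|G|^{1/4}\Big(\sum_{i\in G}\psi_i\Big)^{1/2}.$$

**Theorem 4.3** (Total negative value)**.** Let $x_1,\dots,x_n$ be i.i.d. from $P$, and put $\omega=\min\{n^{1/4},(1+\varepsilon)^{1/6}\}$. Then
$$\mathbb E\sum_i|\varphi_i|\le11\,\omega .$$
Conversely, there is a universal $c>0$ such that, for all $n$ and $\varepsilon$, some normalized $K$, some $P$ and some $f^*$ with $\|f^*\|\le1$ satisfy
$$\mathbb E\sum_i\max(-\varphi_i,0)\ge c\,\omega-1 .$$

Appendices A.5 and A.6 contain the proofs. A one-point space gives $\sum_i|\varphi_i|=1$, so the worst-case expected absolute sum is $\Theta(\omega)$ for all $n$ and $\varepsilon$. The lower bound also shows that the exponent in Theorem 4.2 is optimal.

Contributors of correct data can therefore be charged an unbounded multiple of the whole range of the utility. By Proposition 4.1, such robust values are far in $\ell_1$ distance from the values of every individual buyer and every mixture of buyers.

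## 5. Examples

**Strictly positive definite kernels.** Let $K$ be normalized with linearly independent features. Every block in Theorem 3.4 must then be one-dimensional, so balance forces $K(x,x')=0$ for $x\ne x'$. In particular, the Gaussian kernel is not balanced on any domain with at least two points.

**The icosahedron and $E_8$.** Use the linear kernel and the uniform distribution on the 12 vertices of the icosahedron. These form a spherical 5-design (Delsarte et al., 1977), so Theorem 3.6(b) applies for $\varepsilon\le4/5$. Inner products of vertices are $\pm1$ or $\pm1/\sqrt5$. Reflecting a vertex in a non-parallel one gives a vector whose inner product with the original is $3/5$, so the vertices are not a root system. The interpolant is thus harmless on $[0,4/5]$ and on no longer interval $[0,\varepsilon_0]$.

The 240 roots of $E_8$ form a 7-design. There the interpolant is harmless at every radius, and the identity in Theorem 3.6(b) holds for $\varepsilon\le7/5$.

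**Pairwise comparisons.** Compare items $a\ne b$ with probability proportional to $p_ap_b$, and observe the difference of their scores. Take $\Phi(a,b)$ proportional to $u_a/\sqrt{p_a}-u_b/\sqrt{p_b}$, with orthonormal $u_a$ and a common scale factor. Fix $\alpha=\Phi(a,b)$. For any third item $c$, the features $\Phi(a,c)$ and $\Phi(b,c)$ differ by $\alpha$. Their inner products with $\alpha$ are proportional to $1/p_a$ and $-1/p_b$, and these cancel under the weights $p_ap_c$ and $p_bp_c$. Their negatives cancel likewise, as do $\pm\alpha$, and all other features are orthogonal to $\alpha$.

This design is balanced for every $p$, although in general it is not reflection invariant. It is a deformed system of type A (Chalykh & Veselov, 2001).

## 6. Related Work

The closest work is Lin et al. (2024), who bound $\Delta_{i,S}$ from above and do not study its sign. The squared model deviation of an interpolant is the complexity gap of Nohyun et al. (2023). Wang et al. (2024), Diehl & Wilson (2025) and Shen et al. (2026) show that Shapley-type values are sensitive to the utility and the validation set. We know of no earlier characterization of nonnegative robust values, or sharp bound on their negative part.

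More data can increase risk (Loog et al., 2019). Monotonicity of the *expected* risk can be restored by tuning the ridge parameter under isotropic Gaussian design (Nakkiran et al., 2021), or by modifying a classifier (Bousquet et al., 2022). Data values concern individual points and coalitions, which calls for the stronger property studied here.

Eaton (1986) characterizes spherical laws by vanishing conditional means in *all* directions. Balance involves only directions in the support, which is why discrete solutions appear. Eaton & Perlman (1977a;b) study monotone functions for reflection groups, and show that infinite irreducible reflection groups are dense in the orthogonal group. For normalized kernels, their results can replace parts of our argument once reflection invariance is known. Our proof also covers laws without that invariance. For finite configurations, balance resembles the condition defining trigonometric ∨-systems (Feigin, 2009).

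We use the dual and mean–variance forms of χ²-robust risk (Namkoong & Duchi, 2017; Duchi & Namkoong, 2021), Owen's (1972) integral formula for the Shapley value, and the flat limit of kernel interpolation (Driscoll & Fornberg, 2002).

## 7. Conclusion and Future Work

Correct data has nonnegative robust marginal value at all radii exactly when the features are balanced. For normalized kernels, this means spheres and root systems. In general, the total negative Shapley value can reach order $\min\{n^{1/4},(1+\varepsilon)^{1/6}\}$ in expectation, and no more. Our results concern noiseless labels and squared loss. For unnormalized kernels, we give an exact criterion and a necessary structure, but do not list the balanced laws in case (ii). The upper bound in Theorem 4.3 extends to ridge regression (Appendix A.5), and we leave open its sharp dependence on the ridge parameter.

## A. Theoretical Results

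### A.1. Proof for Theorem 3.3

For bounded $g$ and real $\eta<\operatorname{ess\,sup}g^2$, put
$$D_\eta=\frac{(g^2-\eta)_+}{\mathbb E(g^2-\eta)_+},\qquad \varepsilon(g,\eta)=\mathbb ED_\eta^2-1 .$$

**Lemma A.1.** Let $g,u_0,u_1$ be bounded and $u=u_1-u_0$. Suppose that
$$\rho_\varepsilon(tg+u_1)\le\rho_\varepsilon(tg+u_0)\quad\text{for all }t\in\mathbb R.\tag{1}$$
If (1) holds at $\varepsilon=\varepsilon(g,\eta)$, then $\mathbb E[(g^2-\eta)_+\,gu]=0$. If (1) holds at every radius, then $\mathbb E[g^ku]=0$ for all odd $k$.

*Proof.* Let $\varepsilon=\varepsilon(g,\eta)$ and let $v$ be bounded. Feasibility of $D_\eta$ and Cauchy–Schwarz give
$$\mathbb E[D_\eta(g+sv)^2]\le\rho_\varepsilon(g+sv)\le\eta+\sqrt{1+\varepsilon}\,\big\|((g+sv)^2-\eta)_+\big\|_{L^2(P)} .$$
The two outer expressions are equal at $s=0$ and differentiable there. Hence the middle one is differentiable at 0, with derivative $2\mathbb E[D_\eta gv]$. Dividing (1) by $t^2$ shows that $\rho_\varepsilon(g+su_0)-\rho_\varepsilon(g+su_1)$ is minimized at $s=0$. Its derivative vanishes, which is the first claim.

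If (1) holds at every radius, the identity holds for all real $\eta$, since it is trivial for $\eta\ge\operatorname{ess\,sup}g^2$. Taking $\eta=0$ and $\eta=-1$ gives the cases $k=3$ and $k=1$. Integrating against $\eta^j$ over $\eta>0$ gives $k=2j+5$ for each $j\ge0$. ∎

The vector $X$ is bounded, and a finite signed measure on a separable Hilbert space is determined by its Fourier transform. Therefore $\mathbb E[\langle\alpha,X\rangle\mid\Pi_\alpha^\perp X]=0$ is equivalent to
$$\mathbb E[\langle\alpha,X\rangle\langle g,X\rangle^k]=0\quad\text{for all }g\perp\alpha\text{ and }k\ge0.\tag{2}$$
For even $k$, this holds by sign symmetry. For odd $k$, the left side is $\mathbb E_P[\alpha g^k]$.

(a)⇒(b) is immediate.

(b)⇒(c). Let $\alpha=\Phi(x_i)$, $g\perp\alpha$ and $f^*=tg+\alpha$. Then $e_\emptyset=tg+\alpha$ and $e_{\{i\}}=tg$. Lemma A.1 gives (2).

(c)⇒(a). Let $T=S\cup\{i\}$ and $Y=(I-\Pi_T)X$. For each $j\in T$, the vector $Y$ is a function of $\Pi^\perp_{\Phi(x_j)}X$, so $\mathbb E[\langle\Phi(x_j),X\rangle\mid Y]=0$. The difference $e_S-e_T$ is a combination of these features, and $\langle e_T,X\rangle=\langle e_T,Y\rangle$. Thus
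$$\mathbb E[\langle e_S,X\rangle\mid Y]=\langle e_T,X\rangle .$$
Given a feasible $D$, put $D'=\mathbb E[D\mid Y]$. Conditional Jensen gives
$$\mathbb E[De_T^2]=\mathbb E[D'e_T^2]\le\mathbb E[D'e_S^2]\le\rho_\varepsilon(e_S).$$
The last step holds because $\mathbb E[D'\mid x]$ is feasible. Taking the supremum over $D$ proves (a). ∎

### A.2. Proof for Theorem 3.4

**Blocks.** The operator $\Sigma=\mathbb E[X\otimes X]$ is compact. It is injective because $P$ has full support and the elements of $\mathcal H$ are continuous. By (2) with $k=1$, each feature is an eigenvector of $\Sigma$.

Join two features when they are not orthogonal. Each connected component lies in a single eigenspace, which has finite dimension. The spans of the components give the required orthogonal decomposition. Fix one span $V$. The set $\Phi^{-1}(V)$ is open and nonempty, so it has positive probability.

**A criterion for rotation invariance.** For $r\in V$, let $\mu_k(r)=\mathbb E\langle r,X\rangle^k$. Let $Z$ be the set of nonzero $\alpha\in V$ such that
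$$\langle\alpha,\nabla\mu_k(r)\rangle=0\quad\text{for all }k\ge1\text{ and all }r\in V\cap\alpha^\perp.$$
By (2), $Z$ contains the features in $V$. Call a subspace $U\subseteq V$ *round* if $\dim U\ge2$ and every $\mu_k$ is invariant under $SO(U)$, acting trivially on $U^\perp$.

*Claim.* If $\dim U=m\ge2$ and $Z\cap U$ contains an infinite sequence $(\alpha_j)$ in which any $m$ vectors are independent, then $U$ is round.

To prove this, consider the polynomial map $\Omega(r)=r_U\wedge(\nabla\mu_k(r))_U$, where the subscript denotes projection onto $U$. Put $V_J=\{r\in V:r\perp\alpha_j\text{ for all }j\in J\}$.

If $|J|=m-1$ and $r\in V_J$, both factors of $\Omega(r)$ lie on the line in $U$ orthogonal to these $\alpha_j$. So $\Omega$ vanishes on $V_J$. If $|J|\le m-2$, the spaces $V_{J\cup\{j\}}$ with $j\notin J$ are infinitely many distinct hyperplanes of $V_J$. A polynomial vanishing on all of them vanishes on $V_J$. Downward induction on $|J|$ gives $\Omega=0$ on $V$. This says that every infinitesimal rotation of $U$ annihilates $\mu_k$, which proves the claim.

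**Infinitely many lines.** Suppose that the features in $V$ occupy infinitely many lines. Take a subspace of least dimension containing infinitely many of them. Each of its proper subspaces contains only finitely many, so a sequence as in the claim can be chosen one vector at a time. Hence a round subspace exists. Let $U$ be one of maximal dimension.

Suppose $U\ne V$. The features in $V$ are connected and span $V$, so one of them, $\beta$, is neither in $U$ nor orthogonal to $U$. The set $Z$ is invariant under $SO(U)$, so it contains the sphere
$$\{\beta-\beta_U+v:\ v\in U,\ \|v\|=\|\beta_U\|\}.$$
Every proper subspace of $U+\mathbb R\beta$ meets this sphere in a null set. We can again choose a sequence as in the claim, so $U+\mathbb R\beta$ is round. This contradicts maximality. Therefore $V$ is round. Moments determine a bounded law, which proves (i).

**Finitely many lines.** In this case each line $L$ has an open, nonempty preimage, so $b_L\ne0$. The sum $\sum_Lb_L\otimes b_L=\Sigma|_V$ is a positive multiple of the identity. Let $\Lambda\subseteq V$ be a plane containing a feature $\alpha$. The event $X\in\Lambda$ is determined by $\Pi_\alpha^\perp X$, so balance gives
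$$\Pi_\alpha^\perp\sum_{L\subset\Lambda}\langle\alpha,b_L\rangle b_L=\mathbb E\big[\langle\alpha,X\rangle\,\mathbf 1\{X\in\Lambda\}\,\Pi_\alpha^\perp X\big]=0 .$$
This proves (ii).

**Normalized kernels.** Here $|\langle\alpha,X\rangle|=(1-\|\Pi_\alpha^\perp X\|^2)^{1/2}$. Given $\Pi_\alpha^\perp X$, the variable $\langle\alpha,X\rangle$ therefore has mean zero exactly when it is symmetric. So balance is equivalent to invariance of the law of $X$ under the reflection in every feature.

A block of type (i) is then a uniform sphere. A block of type (ii) is a finite connected set of unit vectors closed under its own reflections, that is, an irreducible root system, and its weights are invariant. Conversely, a mixture of such orthogonal blocks is invariant under the reflection in any point of its support. ∎

### A.3. Proof for Theorem 3.5

(a) If $(K_P,P)$ is balanced, interpolation with $K_P$ is responsive and harmless.

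Conversely, fix $x$ and a label $y$ that changes the learner's output from $f_0$ to $f_1\ne f_0$. Choose $h\in\mathcal H$ with $h(x)=y$. If $g(x)=0$, every target $tg+h$ produces this same label. Thus (1) holds at every radius with $u_j=h-f_j$, and Lemma A.1 gives $\mathbb E[g^k(f_0-f_1)]=0$ for odd $k$. The case $k=1$ shows that $f_0-f_1$ is a nonzero multiple of $K_P(x,\cdot)$. These identities are therefore (2) for $K_P$.

(b) The ridge error is $e_S=\lambda G_Sf^*$, where $G_S=(\lambda I+\sum_{j\in S}\Phi(x_j)\otimes\Phi(x_j))^{-1}$. It ranges over all of $\mathcal H$ as $f^*$ varies. With $\alpha=\Phi(x_i)$, the Sherman–Morrison formula gives
$$e_{S\cup\{i\}}=e_S-\frac{\langle\alpha,e_S\rangle}{1+\langle\alpha,G_S\alpha\rangle}G_S\alpha .$$
Take $e_S=tg+\alpha$ with $g\perp\alpha$. At radius 0, the improvement is affine in $t$, so harmlessness forces its slope to vanish. Hence $\Sigma G_S\alpha$ is parallel to $\alpha$.

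The case $S=\emptyset$ makes $\alpha$ an eigenvector of the injective operator $\Sigma$. It follows that $G_S\alpha$ is parallel to $\alpha$ for every $S$. Taking $S=\{j\}$ shows that $\Phi(x_j)$ is parallel or orthogonal to $\alpha$. Conversely, under this condition the update only shrinks the component of the error along $\alpha$, so the loss increases at no point. ∎

### A.4. Proof for Theorem 3.6

(a) Fix a feature $\alpha$. For each atom $v$ of $\Pi_\alpha^\perp X$, let $a(v)=\mathbb E[\langle\alpha,X\rangle\mathbf 1\{\Pi_\alpha^\perp X=v\}]$. Sign symmetry gives $a(-v)=-a(v)$. We must show that $a(v)=0$ for $v\ne0$.

Since $d\ge3$, there is a nonzero $g_0$ orthogonal to both $\alpha$ and $v$. We have $\varepsilon(g_0,0)\le\kappa-1<\varepsilon_0$. By continuity, there is $\eta_0>0$ such that $\varepsilon(g,\eta)<\varepsilon_0$ whenever $|\eta|<\eta_0$ and $g$ is near $g_0$. Avoiding finitely many hyperplanes, choose such a $g\in\alpha^\perp$ with
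$$0<\langle g,v\rangle^2<\eta_0,\qquad \langle g,v'\rangle^2\ne\langle g,v\rangle^2\ \text{ for all atoms }v'\ne\pm v.$$
Lemma A.1, applied to the targets $tg+\alpha$, gives
$$\sum_{v'}(\langle g,v'\rangle^2-\eta)_+\,\langle g,v'\rangle\,a(v')=0\qquad(|\eta|<\eta_0).$$
The slope of the left side jumps by $2\langle g,v\rangle a(v)$ at $\eta=\langle g,v\rangle^2$. Hence $a(v)=0$.

(b) For nonzero $e\in\mathcal H$, we have $\mathbb Ee^2=\|e\|^2/d$ and $\mathbb Ee^4=3\|e\|^4/(d(d+2))$, which gives $\kappa$. By Cauchy–Schwarz, every feasible $D$ satisfies
$$\mathbb E[De^2]\le\mathbb Ee^2+\sqrt{\varepsilon\operatorname{Var}(e^2)}=\big(1+\sqrt{\varepsilon(\kappa-1)}\big)\|e\|^2/d .$$
Equality holds for $D=1+\sqrt{\varepsilon/(\kappa-1)}\,(e^2/\mathbb Ee^2-1)$, which is feasible when $\varepsilon\le\kappa-1$. Finally, $\|e_S\|^2-\|e_{S\cup\{i\}}\|^2=M_{i,S}^2$. ∎

### A.5. Proofs for the Upper Bounds in Sec. 4

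Throughout, $|e_S(x)|\le\|e_S\|\le1$. For an ordering of the data, $f_t$ and $e_t$ denote the model and the error after the first $t$ points.

**Proposition 4.1.** Write the nonzero increments as $f_t-f_{t-1}=M_tu_t$, with $M_t>0$ and orthonormal $u_t$. For every $x$, Cauchy–Schwarz and Bessel's inequality give
$$\sum_t|e_{t-1}(x)^2-e_t(x)^2|\le2\sum_tM_t|u_t(x)|\le2\|f^*\|\|\Phi(x)\|\le2 .$$
Integrate over $Q$ and average over orderings. ∎

For a set function $F$ on the subsets of a finite set $B$, write $\mathrm{Sh}_i(F)$ for its Shapley values. Put $\mathrm{Sh}_G=\sum_{i\in G}\mathrm{Sh}_i$ and $[F]=F(B)-F(\emptyset)$.

**Lemma A.2.** Let $F_1,F_2$ be nondecreasing set functions and $a\ge0$. Suppose that, for all $S\subseteq S'\subseteq B$,
$$|F(S')-F(S)|\le\sqrt{F_1(S')-F_1(S)}\,\Big(a+\sqrt{F_2(S')-F_2(S)}\Big).$$
Then, for every $G\subseteq B$,
$$|\mathrm{Sh}_G(F)|\le\sqrt{\mathrm{Sh}_G(F_1)}\,\Big(a\sqrt\pi\,(|G|/2)^{1/4}+\sqrt{\mathrm{Sh}_G(F_2)}\Big),\tag{3}$$
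$$\sum_{i\in B}|\mathrm{Sh}_i(F)|\le\sqrt{[F_1]}\,\Big(a\sqrt\pi\,|B|^{1/4}+\sqrt{[F_2]}\Big).\tag{4}$$

*Proof.* Let $S_p$ contain each element independently with probability $p$. Owen's (1972) formula states that $\mathrm{Sh}_i(F)=\int_0^1\mathbb E[F(S_p\cup\{i\})-F(S_p\setminus\{i\})]\,dp$. Summing over $G$ gives
$$\mathrm{Sh}_G(F)=\int_0^1\frac{\operatorname{Cov}(F(S_p),|S_p\cap G|)}{p(1-p)}\,dp .$$
Independently draw a $p$-random subset of $B\setminus G$, a uniform ordering of $G$, and $k_1,k_2\sim\mathrm{Bin}(|G|,p)$. Form $S^{(j)}$ by adding the first $k_j$ elements of $G$ to that subset. Each $S^{(j)}$ has the law of $S_p$ and is independent of the other count. The two sets are nested, so call them $S\subseteq S'$. The covariance equals
$$\tfrac12\mathbb E\big[(F(S^{(1)})-F(S^{(2)}))(k_1-k_2)\big]=\tfrac12\mathbb E\big[(F(S')-F(S))\,|k_1-k_2|\big].$$
Thus $\mathrm{Sh}_G(F)=\int(F(S')-F(S))\,d\nu$ for a nonnegative measure $\nu$ on nested pairs that does not depend on $F$. Its total mass is at most
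$$\int_0^1\frac{\sqrt{2|G|p(1-p)}}{2p(1-p)}\,dp=\pi\sqrt{|G|/2}.$$
Cauchy–Schwarz in $L^2(\nu)$ gives (3).

For (4), split $B$ into $G_+$ and $G_-$ according to the sign of $\mathrm{Sh}_i(F)$. Add the two instances of (3), and apply Cauchy–Schwarz with $\mathrm{Sh}_B(F_j)=[F_j]$ and $\sqrt{|G_+|/2}+\sqrt{|G_-|/2}\le\sqrt{|B|}$. ∎

**Two bounds for a block.** Fix disjoint index sets $T$ and $B$. For $S\subseteq B$, let $F(S)=\rho_\varepsilon(e_{T\cup S})$ and $F_1(S)=\|f_{T\cup S}\|^2$. Put
$$\mathcal E=[F_1]\le1,\qquad \Gamma(T,B)=\sum_{i\in B}|\mathrm{Sh}_i(F)|.$$
For $S\subseteq S'$, the increment $\delta=f_{T\cup S'}-f_{T\cup S}$ satisfies $\|\delta\|^2=F_1(S')-F_1(S)$, and
$$|F(S')-F(S)|\le\sup_D\mathbb E\big[D\,|e_{T\cup S}+e_{T\cup S'}|\,|\delta|\big].\tag{5}$$
The right side is at most $2\|\delta\|$, so Lemma A.2 applies with $a=2$ and $F_2=0$. With $T=\emptyset$, inequality (3) proves **Theorem 4.2**, since $2\sqrt\pi\,2^{-1/4}<3$. Inequality (4) gives
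$$\Gamma(T,B)\le2\sqrt\pi\,|B|^{1/4}.\tag{6}$$

For a second bound, note that $|e_{T\cup S}|\le|e_T|+\sqrt{\mathcal E}$ pointwise. So (5) is also at most
$$2\sqrt{\mathcal E}\,\|\delta\|+2\sqrt{1+\varepsilon}\,\|e_T\delta\|_{L^2(P)}.$$
Since $\delta$ lies in the range of the projection $\Pi_{T\cup S'}-\Pi_{T\cup S}$,
$$\delta(x)^2\le\|\delta\|^2\big(\|\Pi_{T\cup S'}\Phi(x)\|^2-\|\Pi_{T\cup S}\Phi(x)\|^2\big).$$
Lemma A.2 therefore applies with $a=2\sqrt{\mathcal E}$ and $F_2(S)=4(1+\varepsilon)\,\mathbb E_P[e_T(x)^2\|\Pi_{T\cup S}\Phi(x)\|^2]$. It gives
$$\Gamma(T,B)\le2\sqrt\pi\,|B|^{1/4}\mathcal E+2\sqrt{(1+\varepsilon)\mathcal E}\,\|e_T\|_{L^2(P)}.\tag{7}$$

**Upper bound in Theorem 4.3.** By (6), $\sum_i|\varphi_i|\le4n^{1/4}$ for every dataset.

For the dependence on $\varepsilon$, fix an integer $\tau\ge1$. Draw a uniform ordering of the data and a uniform offset $j\in\{1,\dots,\tau\}$. Cut the ordering after those positions $j,j+\tau,\dots$ that are less than $n$. This gives blocks $B_0,B_1,\dots$ of size at most $\tau$. Let $T_b$ be the union of the blocks before $B_b$.

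Given the blocks, their internal orders are uniform. So $\varphi_i$ is the average of the Shapley value of $i$ within its block, and $\sum_i|\varphi_i|$ is at most the average of $\sum_b\Gamma(T_b,B_b)$. Use (6) for $B_0$ and (7) for the other blocks. Their quantities $\mathcal E$ sum to at most 1, so Cauchy–Schwarz and Jensen give
$$\mathbb E\sum_i|\varphi_i|\le4\sqrt\pi\,\tau^{1/4}+2\sqrt{1+\varepsilon}\,\Big(\frac1\tau\sum_{t=1}^{n-1}\mathbb E\|e_t\|_{L^2(P)}^2\Big)^{1/2}.$$
The reordered points are i.i.d., and $f_{t+1}$ fits the label of $x_{t+1}$. Hence
$$\mathbb E\|e_t\|^2_{L^2(P)}=\mathbb E\,e_t(x_{t+1})^2\le\mathbb E\|f_{t+1}-f_t\|^2 .\tag{8}$$
These terms sum to at most 1. Taking $\tau=\lceil(1+\varepsilon)^{2/3}\rceil$ gives the bound $(4\sqrt\pi\,2^{1/4}+2)(1+\varepsilon)^{1/6}\le11(1+\varepsilon)^{1/6}$. ∎

**Remark on ridge regression.** The ridge model is the first component of the projection of $(f^*,0)\in\mathcal H\oplus\mathbb R^n$ onto the span of the vectors $(\Phi(x_j),\sqrt\lambda\,\mathbf e_j)$, $j\in S$. Evaluating at $(\Phi(x),0)$, the same proof applies, with an extra factor $1+\lambda$ in (8). The upper bound in Theorem 4.3 thus holds with $1+\varepsilon$ replaced by $(1+\varepsilon)(1+\lambda)$.

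### A.6. Proof for the Lower Bound in Theorem 4.3

We construct two clusters whose points reveal coordinates of $f^*$ one at a time. A sequence of rare test points makes the DRGE rise whenever the second cluster gets ahead of the first.

**Construction.** Let $\gamma\le1/3$ be a small universal constant, and put $m=\lfloor\gamma\omega^2\rfloor$ and $L=m^2$. If $m<2$, the claim is trivial for small $c$. Otherwise $8L\le n$ and $m^3\le\gamma^3(1+\varepsilon)$.

Take orthonormal vectors $o,a_0,\dots,a_L,b_0,\dots,b_L$ and the linear kernel. For $s=1,\dots,m$, let $I_s=\{(s-1)m+1,\dots,sm\}$. Define the unit vectors
$$f^*=\frac1{\sqrt3}\Big(o+\frac1m\sum_{j=1}^L(a_j+b_j)\Big),\qquad z_s=\frac1{\sqrt3}\Big(o+\frac1{\sqrt m}\sum_{j\in I_s}(a_j-b_j)\Big).$$
Give each $z_s$ mass $1/(1+\varepsilon)$, so that the point mass at $z_s$ lies in the χ²-ball. Split the remaining mass equally between two arcs $\mathcal A$ and $\mathcal B$. A draw from $\mathcal A$ is the normalization of $\sum_{j=0}^L(\theta\xi)^ja_j$, where $\xi$ is uniform on $[0,1]$ and $\theta>0$ is small. The arc $\mathcal B$ is defined likewise from the $b_j$. Each arc has mass at least $0.4$.

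Let $J_t=\mathbf 1\{x_t\in\mathcal B\}\,(\rho_\varepsilon(e_t)-\rho_\varepsilon(e_{t-1}))$. By exchangeability,
$$\mathbb E\sum_i\max(-\varphi_i,0)\ \ge\ -\mathbb E\sum_{i:\,x_i\in\mathcal B}\varphi_i\ =\ \mathbb E\sum_{t=1}^nJ_t .$$
Let $\zeta$ be the first time that some $z_s$ is drawn. Then $\Pr(\zeta\le8L)\le8\gamma^3$. The draw at time $\zeta$ contributes nothing, and we split the other times into three ranges.

**Times $t\le8L$ with $t<\zeta$.** Fix the cluster memberships and the variables $\xi$, which are almost surely distinct, and let $\theta\to0$. For $r\le L$, the $r$th divided difference of $u\mapsto\sum_ju^ja_j$ at nodes of size $O(\theta)$ is $a_r+O(\theta)$. So the span of $k$ draws from $\mathcal A$ converges to $\operatorname{span}\{a_j:j<k\}$, and likewise for $\mathcal B$.

After $k$ draws from $\mathcal A$ and $l$ from $\mathcal B$, the error tends to zero uniformly on both arcs, because the limiting error is orthogonal to $a_0$ and $b_0$. At $z_s$ it tends to
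$$\tfrac13\big(1+m^{-3/2}d_s(k,l)\big)>0,\qquad d_s(k,l)=|I_s\cap[k,\infty)|-|I_s\cap[l,\infty)| .$$
The DRGE lies between the largest loss at the points $z_s$ and the largest loss overall. It therefore tends to
$$h(k,l)=\tfrac19\big(1+m^{-3/2}\max_sd_s(k,l)\big)^2 .$$
The function $h$ is nondecreasing in $l$, so every $J_t$ in this range has a nonnegative limit.

Suppose that $k\le l$ lie in a common $I_s$. Increasing $l$ by one raises the maximum from $l-k$ to $l-k+1$, and so raises $h$ by at least $\frac29m^{-3/2}$. There are at least $m^3/6$ such pairs with $s\ge m/2+1$. Each satisfies $m^2\le k+l\le2m^2$ and $|k-l|\le m$.

Given $\zeta>8L$, the counts visit such a pair with probability $\binom{k+l}{k}2^{-k-l}$. By Stirling's formula, this is at least a universal constant times $1/m$. The next draw then lies in $\mathcal B$ with probability $1/2$. By bounded convergence, the expected contribution of this range has a limit of at least $(1-8\gamma^3)c_1\sqrt m$, where $c_1>0$ is universal and independent of $\gamma$.

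**Times $\zeta<t\le8L$.** Condition on $\zeta$, on the draws up to time $\zeta$, and on the unordered collection of the remaining draws up to time $8L$. The order of these remaining draws is uniform. The conditional expectation of $\sum J_t$ is therefore a sum of Shapley values in a block game, and (6) bounds its absolute value by $2\sqrt\pi(8L)^{1/4}\le6\sqrt m$. This range contributes at least $-48\gamma^3\sqrt m$, for every $\theta$.

**Times $t>8L$.** Any $L+1$ distinct points of $\mathcal B$ span all the $b_j$, by the Vandermonde determinant. So only the first $L+1$ draws from $\mathcal B$ can change the model, and each has $|J_t|\le1$. By Hoeffding's inequality, they all occur by time $8L$ except with probability at most $e^{-L}$. This range contributes at least $-(L+1)e^{-L}\ge-1$.

Choose $\gamma$ so that $(1-8\gamma^3)c_1-48\gamma^3>c_1/2$, and then choose $\theta$ small enough. The three ranges give
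$$\mathbb E\sum_i\max(-\varphi_i,0)\ge\tfrac12c_1\sqrt m-1 .$$
Since $m\ge\gamma\omega^2/2$, the lower bound follows. ∎
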